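# Joint AIXI Does Not Learn the Value of Its Own Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint AIXI is a reinforcement learning agent that plans with Solomonoff's prior over the interleaved sequence of its actions and rewards. This prior is non-separable, so the agent treats its own actions as evidence about the environment. Wyeth and Hutter (2025) showed that adversarial actions can mislead it. They asked whether it converges on the actions it selects itself, as AIXI does. We show that it does not. For every universal prior, the value estimates of the normalized agent converge in all computable deterministic environments if and only if its effective horizon is bounded. With an unbounded horizon, they fail to converge even when every reward is zero. With a bounded horizon, including geometric discounting, we construct a universal prior and a noisy bandit in which the agent overrates the arm it pulls on half of all decisions. Hence no computable discount gives joint AIXI the on-policy guarantee of AIXI, with or without normalization.

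## 1 Introduction

AIXI is the Bayes-optimal agent for a universal mixture of environments (Hutter, 2005). Its behavior depends heavily on the prior (Leike & Hutter, 2015), but one guarantee holds for every universal mixture and every summable discount. In any computable environment, the agent's estimate of the value of its own policy converges to the true value (Hutter, 2005; Leike, 2016).

*Joint AIXI* replaces the mixture of environments by a universal prior over whole histories, actions included (Wyeth & Hutter, 2025). It is an idealized version of an agent that plans with a single sequence model. Earlier results concern its predictions when someone else supplies the actions. Wyeth and Hutter leave the deployed agent as an open problem, because its own policy might never produce the harmful action sequences. We therefore ask: *Does joint AIXI learn the consequences of the actions it actually takes?*

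**Two predictives.** Let $M=\sum_i w_i\nu_i$ be a mixture of laws on histories. The reward $r$ that follows a history $h$ and an action $a$ can be predicted in two ways:

$$
\text{context-updated: }\ \frac{\sum_i w_i\nu_i(h)\,\nu_i(r\mid ha)}{\sum_i w_i\nu_i(h)},
\qquad
\text{query-updated: }\ \frac{\sum_i w_i\nu_i(h)\,\nu_i(a\mid h)\,\nu_i(r\mid ha)}{\sum_i w_i\nu_i(h)\,\nu_i(a\mid h)} .
$$

Joint AIXI uses the second. Kobialka et al. (2026) study this distinction for prior-data fitted networks. They express the gap between the two as a posterior covariance between the prediction and the likelihood of the input. The gap is zero under a *separable* prior, which makes the input law and the response law independent. It also vanishes at typical inputs once the posterior concentrates. They warn that in Bayesian optimization a non-separable prior reads the optimizer's choices as evidence.

Our starting point is that **an agent maximizing the query-updated predictive is rewarded for enlarging this gap**. It favors actions that move posterior weight toward good news, so its inputs need not be typical. We show that this feedback can last forever, although the prior contains the true environment.

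**Our contributions**

- For **every** universal prior and every computable discount with unbounded horizon, the normalized agent fails to learn its own value in a deterministic environment. This gives an exact horizon criterion for convergence in such environments.
- For every bounded horizon, we construct a universal prior and a bandit in which on-policy predictions are wrong at a constant rate, with or without normalization.
- We conclude that the on-policy convergence theorem sought by Wyeth and Hutter is false for both versions of the agent, at every computable discount.

## 2 Properties of the joint agent

**Model and notation.** Actions $a_t$ and rewards $r_t$ are bits, and $h_{<t}=a_1r_1\cdots a_{t-1}r_{t-1}$. We write $u\sqsubseteq v$ if $u$ is a prefix of $v$.

A *semimeasure* is a function $\nu\ge0$ on binary strings with $\nu(\emptyset)\le1$ and $\nu(u)\ge\nu(u0)+\nu(u1)$. A function is *lower semicomputable* (l.s.c.) if it is the limit of a computable nondecreasing sequence of approximations. A *universal prior* is an l.s.c. semimeasure $M$ such that each l.s.c. semimeasure $\nu$ satisfies $M\ge c_\nu\nu$ for some $c_\nu>0$. It induces the unnormalized and normalized predictives

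$$
\rho(r\mid ha)=\frac{M(har)}{M(ha)},\qquad \hat\rho(r\mid ha)=\frac{M(har)}{M(ha0)+M(ha1)} .
$$

A *discount* is a positive, nonincreasing, summable sequence $\gamma_t$. Put $\Gamma_t=\sum_{s\ge t}\gamma_s$ and $\beta_t=\gamma_t/\Gamma_t$. The horizon is *bounded* if $\beta:=\inf_t\beta_t>0$, in which case $\Gamma_{t+H}/\Gamma_t\le(1-\beta)^H$. Geometric discounts have bounded horizon, and $\gamma_t=t^{-2}$ does not.

For a predictive or environment $q$ and a deterministic policy $\pi$, the value is

$$
V^\pi_q(h_{<t})=\Gamma_t^{-1}\,\mathbb E^\pi_q\Big[\sum_{s\ge t}\gamma_sr_s\,\Big|\,h_{<t}\Big].
$$

If the probabilities under $q$ sum to less than one, the missing mass earns no further reward (the recursive value of Leike & Hutter, 2018). Let $V_q^*$ and $Q_q^*$ be the optimal value and action value. *Joint AIXI* is any deterministic policy that maximizes $Q^*_q$ at every history, with $q=\rho$ or $q=\hat\rho$. Our results hold for all ways of breaking ties.

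**Definition 1 (On-policy value convergence).** An agent $\pi$ with predictive $q$ *converges* in an environment $\mu$ if
$$V_q^\pi(h_{<t})-V_\mu^\pi(h_{<t})\to0$$
almost surely when $\pi$ interacts with $\mu$.

### 2.1 Bounded horizons without noise

The normalized one-step predictions converge in computable deterministic environments (Lattimore et al., 2011; Wyeth & Hutter, 2025, Theorem 11). This has the following direct consequence (proof in Appendix A.1).

**Proposition 1.** *If the horizon is bounded, then for every universal prior the normalized agent converges in every computable deterministic environment.*

### 2.2 Unbounded horizons

An agent with a long horizon can add up many small prediction errors. Since its actions move the posterior, it can also choose a route along which they do add up (proof in Appendix A.3).

**Proposition 2.** *Let $M$ be any universal prior and $\mu$ any computable deterministic environment. There is $c>0$ such that the following hold along every history generated by $\mu$.*

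1. *For every computable discount with unbounded horizon, there are times $t_j\to\infty$ with $\beta_{t_j}\to0$ and $\liminf_j V^*_{\hat\rho}(h_{<t_j})\ge c$.*
2. *For $\gamma_t=1/((t+1)\ln^2(t+1))$, we have $\liminf_t V^*_{\hat\rho}(h_{<t})\ge c$.*

*Moreover, for each such $\mu$ there is a universal prior for which both statements also hold with $\rho$ in place of $\hat\rho$.*

The proof has two parts. First, suppose a reward contradicts $\mu$ for the first time. The hypothesis that all later rewards are 1 then has posterior weight at least $c$. Second, at suitable times there is a finite action sequence along which the agent is almost sure that such a contradiction will occur. With a long horizon, that sequence costs almost nothing. The contradiction never comes, and the agent goes on to find another sequence.

Call $\mu$ *sparse* if, for every $L$, rewards equal to 1 are eventually at least $L$ steps apart. The environment that always pays zero is an example. Monotonicity of $\gamma$ then gives $V^\pi_\mu(h_{<t})\le\beta_t+1/L$ for large $t$, so the true value tends to zero along the times $t_j$.

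**Corollary 1.** *Fix any universal prior and any computable discount. The normalized agent converges in all computable deterministic environments if and only if the horizon is bounded. If the horizon is unbounded, it fails in every sparse computable deterministic environment.*

### 2.3 Bounded horizons with noise

Proposition 1 does not extend to random rewards. Let $\mu_L$ be the following two-armed bandit. At the *decision steps* $t=1,L+1,2L+1,\dots$, arm 0 pays with probability $\theta_0=1/4$ and arm 1 with probability $\theta_1=1/2$. At all other, *idle*, steps the reward is 1 regardless of the action.

**Proposition 3.** *For every discount with bounded horizon and every $\delta\in(0,1)$, there are $L$ and a universal prior with the following property. For $q=\rho$ and for $q=\hat\rho$, with probability at least $1-\delta$ in $\mu_L$:*

1. *Each arm is pulled on a fraction of the decision steps that tends to $1/2$.*
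2. *On a fraction of the decision steps that tends to $1/2$, the chosen arm $a_t$ satisfies*
$$
q(1\mid h_{<t}a_t)\ge\theta_{a_t}+\tfrac1{15}
\qquad\text{and}\qquad
V_q^\pi(h_{<t})\ge V^\pi_{\mu_L}(h_{<t})+\tfrac{\beta}{20}.
$$

The proof is in Appendix A.4. The difficulty is that we cannot supply the actions. The prior must make the agent choose an incomputable sequence on which that same prior is wrong, and it must do so for most realizations of the rewards.

### 2.4 What do these results show?

Proposition 2 covers unbounded horizons and Proposition 3 covers bounded ones.

**Corollary 2.** *For every computable discount and either version of joint AIXI, there are a universal prior and a computable environment in which the agent does not converge.*

Normalization therefore secures convergence in the deterministic, bounded-horizon setting of Proposition 1, and neither of these two assumptions can be dropped.

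## 3 Consequences of treating actions as evidence

**Cumulative prediction error.** In a deterministic environment, the total log loss of AIXI's mixture is finite. For normalized joint AIXI, the value gap at time $t$ is at most the sum of all its one-step error probabilities from time $t$ on, by (1) below. In the failing cases of Corollary 1, this sum must therefore diverge for every universal prior, although its terms tend to zero. In Proposition 3 the cumulative error grows linearly.

**Exploration.** The dogmatic priors of Leike and Hutter (2015) mislead AIXI about actions that it never tries. The failure in Proposition 3 is of a different kind. The agent tries each arm on half of its decisions and remains wrong about the arm it is pulling.

**Prior design.** If the prior weights factor into a weight on policies and a weight on environments, the action likelihoods cancel and the predictive is AIXI's (Wyeth & Hutter, 2025, Section 4). A universal joint prior dominates this separable prior. Our results show that containing it is not enough to inherit its guarantee.

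## 4 Discussion

Under a non-separable prior, the choice of an input changes the posterior. We have shown that a planner can exploit this indefinitely, at the expense of its own predictions. No adversary is needed, and the environment can be as simple as a constant zero reward. This answers the on-policy convergence question for joint AIXI negatively.

**Limitations.** Our results for the unnormalized agent, and for bounded horizons, construct particular universal priors. We do not know whether every universal prior fails in those settings. The prior in Proposition 3 is a universal mixture in the sense of Wyeth and Hutter, whereas the prior in the last sentence of Proposition 2 is only shown to be a dominant l.s.c. semimeasure. The constant $c$ may be small and the times $t_j$ very large. We make no claim about the size of these effects in trained networks.

## A Further results and proofs

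### A.1 Proof of Proposition 1

We use Theorem 10 of Lattimore et al. (2011). Suppose a total computable rule either predicts the next bit or abstains, and that on a given sequence it predicts infinitely often and is always right. Then the normalized universal probability of the predicted bit tends to one along those positions. Equivalently, the ratio of the masses of the wrong and the right continuation tends to zero. Since universal priors agree up to constant factors, this holds for all of them.

Apply the theorem to the rule that predicts the rewards of $\mu$ and abstains on actions. Let $p_t$ be the $\hat\rho$-probability of the wrong reward at time $t$ on the realized history. Then $p_t\to0$. The policy is deterministic, so under $\hat\rho$ the next $H$ steps follow the realized history except with probability at most $p_t+\dots+p_{t+H-1}$. Hence

$$
\big|V^\pi_{\hat\rho}(h_{<t})-V^\pi_\mu(h_{<t})\big|\le\sum_{s=t}^{t+H-1}p_s+\frac{\Gamma_{t+H}}{\Gamma_t}. \tag{1}
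$$

The last term is at most $(1-\beta)^H$. Let $t\to\infty$ and then $H\to\infty$. ∎

### A.2 A game on the action tree

The following is a version of the game of Andreev and Kumok (2014, Lemma 4), and the strategy is adapted from theirs. We give a proof because part 2 of Proposition 2 needs an explicit depth.

**Proposition A.1.** *There is an algorithm with the following behavior. It receives an integer $k\ge1$ and approximations from below to a function $A>0$ on binary strings with $A(\sigma)\ge A(\sigma0)+A(\sigma1)$. It enumerates stakes $s(\sigma)\ge0$ with $\sum_\sigma s(\sigma)\le1$. If $A(\emptyset)\le1$, then some string $z$ of length at most $4^{k+4}$ satisfies*

$$
\sum_{\emptyset\ne\sigma\sqsubseteq z}\frac{s(\sigma)}{A(\sigma)}\ge\frac{k}{32}.
$$

*Proof.* Put $\varepsilon=2^{-k-4}$. We define a procedure $\mathrm{Play}(\sigma,B,R)$, where $B>0$ is a presumed upper bound on $A(\sigma)$ and $RB\ge0$ is a budget. Calls run in parallel, and the algorithm is $\mathrm{Play}(\emptyset,1,1)$.

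If $R<1/2$, the call does nothing. If $R\ge k$, it stakes $RB$ on $\sigma0$ and stops. Otherwise it stakes $\varepsilon B$ on $\sigma0$ and runs phases $i=1,\dots,k$, with

$$
b_i=2^{i+1}\varepsilon B,\qquad \tau_i=\sigma\,0\,1^{i-1}0 .
$$

In phase $i$ it starts $\mathrm{Play}(\tau_i,b_i,R-2^{-i}/k)$ and waits until the approximations reveal one of two events. It acts on the first one revealed.

- If $A(\sigma0)>4b_i$, it starts $\mathrm{Play}(\sigma1,B-4b_i,R+\varepsilon)$ and runs no more phases.
- If $A(\tau_i)>b_i$, it moves to the next phase. After phase $k$, it instead starts $\mathrm{Play}(\sigma1,B-b,R+\varepsilon)$, where $b=b_1+\dots+b_k$.

All parameters are admissible, because $b<4b_k=B/2$ and $2^{-i}/k\le1/2$.

*Budget.* We show that a call and its descendants stake at most $RB$. At any finite time the tree of calls is finite, so we may use induction on its depth. The claim is clear if $R<1/2$ or $R\ge k$. Otherwise, the call started in phase $i$ has budget $Rb_i-2\varepsilon B/k$, and $b_1+\dots+b_i<2b_i$.

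If the call is still in phase $i$, or has left it through the first event, the total is at most

$$
\varepsilon B+2Rb_i+(R+\varepsilon)(B-4b_i)\le RB+2\varepsilon B-2Rb_i\le RB,
$$

since $Rb_i\ge2\varepsilon B$. If all $k$ phases end through the second event, the total is at most

$$
\varepsilon B+(Rb-2\varepsilon B)+(R+\varepsilon)(B-b)\le RB .
$$

*The string $z$.* Call an invocation *valid* if $A(\sigma)\le B$. The first call is valid when $A(\emptyset)\le1$. A valid call with $1/2\le R<k$ has a valid successor, as follows.

- If it waits forever in phase $i$, then $A(\tau_i)\le b_i$ and $A(\sigma0)\le4b_i$. The call at $\tau_i$ is valid, and its prefix $\sigma0$ contributes at least $\varepsilon B/(4b_i)=2^{-i-3}$ to the sum.
- Otherwise it starts a call at $\sigma1$. In that case $A(\sigma0)>4b_i$, or else $A(\sigma0)\ge\sum_iA(\tau_i)>b$ because the $\tau_i$ are incomparable. Since $A(\sigma1)\le B-A(\sigma0)$, the new call is valid.

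Follow this chain of valid calls. Let $H$ be the total of the contributions $2^{-i-3}$ so far, and put $\Phi=R+16H/k$. Initially $\Phi=1$. A step of the first kind increases $\Phi$ by $2^{-i}/k$, and a step of the second kind increases it by $\varepsilon$. Both amounts are at least $\varepsilon/k$.

If the chain reaches $R<1/2$, then $\Phi\ge1$ gives $H\ge k/32$. If it reaches $R\ge k$, the final stake alone contributes at least $k$. If neither happens within $k^2/\varepsilon$ steps, then $\Phi\ge k+1$ and $R<k$, so $H\ge k/16$. Each step adds at most $k+1$ symbols. The resulting string has length at most $k^2(k+1)2^{k+4}+1\le4^{k+4}$. ∎

### A.3 Proof of Proposition 2

For a nonempty action string $\sigma$, let $\langle\sigma\rangle$ be the history in which $\mu$ responds to $\sigma$, with the last reward omitted. Let $r(\sigma)$ be that last reward. Define the *surprise*

$$
d(\sigma)=\langle\sigma\rangle\,\big(1-r(\sigma)\big).
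$$

The surprises form a decidable prefix-free set. The function $A(\sigma)=M(\langle\sigma\rangle)$, with $A(\emptyset)=M(\emptyset)$, is a positive l.s.c. semimeasure.

*Step 1: after a surprise, permanent reward has probability at least $c$.* Place mass $M(d(\sigma))$ on the infinite sequence $d(\sigma)111\cdots$, for every $\sigma$. The total mass is at most one, so this defines an l.s.c. semimeasure. Hence there is $c>0$, depending only on $M$ and $\mu$, such that

$$
M(d(\sigma)1^n)\ge c\,M(d(\sigma))\qquad\text{for all }\sigma,n .
$$

Suppose the agent always plays 1 after a surprise $d$. Under either predictive, the next $m$ rewards all equal 1 with probability at least

$$
\prod_{i=1}^m\frac{M(d1^{2i})}{M(d1^{2i-1})}\ge\frac{M(d1^{2m})}{M(d)}\ge c. \tag{2}
$$

*Step 2: the agent expects to be able to cause a surprise.* Fix a computable sequence of times $t_j$, and put $N_j=4^{j^3+4}$. Consider every $j\ge1$, every $\sigma$ of length $t_j-1$, and every integer $l\ge0$. Once the approximations reveal $A(\sigma)>2^{-l-1}$, run Proposition A.1 with $k=j^3$ on the function $\tau\mapsto2^lA(\sigma\tau)$. Multiply each resulting stake on $\tau$ by $j^{-2}2^{-l}$ and assign it to $\sigma\tau$. Let $s$ be the sum of all these stakes. It is l.s.c., and

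$$
\sum_{\sigma'}s(\sigma')\le\sum_j j^{-2}\sum_{|\sigma|=t_j-1}4A(\sigma)<8 .
$$

Placing mass $s(\sigma')/8$ on $d(\sigma')111\cdots$ defines another l.s.c. semimeasure. So for some $c_1>0$ and all nonempty $\sigma'$,

$$
\hat\rho\big(1-r(\sigma')\mid\langle\sigma'\rangle\big)\ge\frac{M(d(\sigma'))}{A(\sigma')}\ge c_1\frac{s(\sigma')}{A(\sigma')}.
$$

Given $\sigma$ of length $t_j-1$, choose $l$ with $2^{-l-1}<A(\sigma)\le2^{-l}$. Proposition A.1 yields a continuation $z$ of length at most $N_j$ along which these surprise probabilities sum to at least $c_1j/32$.

*Step 3: a plan with high predicted value.* Take any history $h_{<t}$ generated by $\mu$ with $t\le t_j$. Consider the plan that plays 0 until time $t_j-1$ and then follows the corresponding $z$, but switches to playing 1 forever as soon as a surprise occurs. Under $\hat\rho$, a surprise occurs before time $t_j+N_j$ with probability at least $1-e^{-c_1j/32}$. Together with (2), this gives

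$$
V^*_{\hat\rho}(h_{<t})\ge c\,\big(1-e^{-c_1j/32}\big)\,\frac{\Gamma_{t_j+N_j}}{\Gamma_t}. \tag{3}
$$

For part 1, the condition $jN_j\gamma_t<\Gamma_t$ holds for infinitely many $t$, because the horizon is unbounded. It is semidecidable, because $\gamma_t$ is computable and $\Gamma_t$ is l.s.c. We can therefore compute increasing times $t_j$ that satisfy it. Then $\beta_{t_j}\to0$ and $\Gamma_{t_j+N_j}\ge(1-1/j)\Gamma_{t_j}$. Apply (3) with $t=t_j$.

For part 2, take $t_j=N_j$ and note that $\Gamma_t\sim1/\ln t$. For $t_{j-1}<t\le t_j$, the last factor in (3) is at least $\Gamma_{2t_j}/\Gamma_{t_{j-1}}$, which tends to one.

*Step 4: the unnormalized agent.* Since (2) holds for both predictives, it suffices to find a universal prior with $\rho=\hat\rho$ at every string $\langle\sigma\rangle$. Let $U$ be universal and put $S(u)=\sum_{\sigma:\,u\sqsubseteq d(\sigma)}U(d(\sigma))$. Define

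$$
M'(u)=\begin{cases}
U(u)+S(u)&\text{if }u=\emptyset\text{ or }u=\langle\sigma\rangle,\\
U(\langle\sigma\rangle)+S(u)&\text{if }u=\langle\sigma\rangle r(\sigma),\\
U(u)&\text{if some surprise is a prefix of }u.
\end{cases}
$$

We have $S(\langle\sigma\rangle)=U(d(\sigma))+S(\langle\sigma\rangle r(\sigma))$, so $M'$ is exactly additive at $\langle\sigma\rangle$. At all other strings, the semimeasure inequality follows from that of $U$ and the additivity of $S$. Finally, $M'$ is l.s.c., $M'\ge U$ and $M'(\emptyset)\le2$. Thus $M'/2$ is the required prior. ∎

### A.4 Proof of Proposition 3

Fix a universal mixture $U$. Put $\lambda=1/\delta>1$. Choose $L\ge2$, and then a rational $\eta>0$, such that with $\kappa=32\eta\lambda$,

$$
(1-\beta)^L,\quad 2^L\eta,\quad (L+2)\kappa\ \le\ \beta/100 . \tag{4}
$$

By decreasing $\delta$ we may assume that $\lambda$ is rational.

A *round* is a decision step together with the following $L-1$ idle steps. A history is *regular* if all its idle actions are 0 and all its idle rewards are 1. Write $[\sigma,y]$ for the regular history of $n$ rounds with arms $\sigma\in\{0,1\}^n$ and decision rewards $y\in\{0,1\}^n$. Put $\theta_a(1)=\theta_a$, $\theta_a(0)=1-\theta_a$ and $P_\sigma(y)=\prod_i\theta_{\sigma_i}(y_i)$.

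*Step 1: an action sequence along which $U$ stays small.* Define

$$
f(\sigma,y)=\frac{2^nU([\sigma,y])}{P_\sigma(y)},\qquad
g(\sigma,y)=\begin{cases}\lambda&\text{if }f(\sigma_{\le i},y_{\le i})>\lambda\text{ for some }i\le n,\\ f(\sigma,y)&\text{otherwise,}\end{cases}
$$

and $G(\sigma)=\sum_yP_\sigma(y)g(\sigma,y)$. The functions $g$ and $G$ are l.s.c., and $G(\emptyset)\le1$. Moreover,

$$
\tfrac12\sum_{a,r}\theta_a(r)\,g(\sigma a,yr)\le g(\sigma,y).
$$

In the first case of the definition, both sides equal $\lambda$. In the second, $g(\sigma a,yr)\le f(\sigma a,yr)$, and the inequality follows because $U$ is a semimeasure. Thus $G(\sigma0)+G(\sigma1)\le2G(\sigma)$.

Define $x\in\{0,1\}^\infty$ by $x_{n+1}=0$ if $G(x_{\le n}0)\le1$, and $x_{n+1}=1$ otherwise. Then $G(x_{\le n})\le1$ for all $n$. This has two consequences.

First, if $y$ is drawn from $P_x$, then

$$
\Pr\big[f(x_{\le n},y_{\le n})\le\lambda\text{ for all }n\big]\ge1-1/\lambda\ge1-\delta. \tag{5}
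$$

Second, the frequency of zeros in $x$ tends to $1/2$. To see this, let $\alpha$ be a Bernoulli measure with rational parameter. There is a computable measure giving mass $\alpha(\sigma)P_\sigma(y)$ to $[\sigma,y]$, and $U$ dominates it. So $G(\sigma)\ge\min\{\lambda,c_\alpha2^n\alpha(\sigma)\}$ for some $c_\alpha>0$. Since $\lambda>1$, the sequence $2^n\alpha(x_{\le n})$ is bounded. Letting the parameter approach $1/2$ from either side gives the claim.

Call $\sigma$ *active* if $\sigma\le x_{\le|\sigma|}$ in lexicographic order. Equivalently, every smaller string of the same length has a prefix with $G>1$. Hence activity is semidecidable. If $\sigma$ is active, so are its prefixes and $\sigma0$.

*Step 2: the prior.* For nonempty $\sigma$ with parent $\sigma^-$, set

$$
\varphi(\sigma,1)=\mathbf 1[\sigma\text{ active}],\qquad
\varphi(\sigma,0)=\max\Big\{\tfrac12\mathbf 1[\sigma^-\text{ active}],\ \tfrac23\mathbf 1[\sigma\text{ active}],\ \mathbf 1[\sigma1\text{ active}]\Big\}.
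$$

Define $\nu(\emptyset)=1$ and $\nu([\sigma,y])=2^{-n}P_\sigma(y)\varphi(\sigma,y_n)$. For a string $u$ ending inside a round, let $\nu(u)$ be the total mass of the regular histories that extend $u$ to the end of that round. Let $\nu$ vanish on all other strings.

Then $\nu$ is l.s.c., and it is additive inside rounds. It is a semimeasure provided that

$$
\varphi(\sigma,r)\ge\tfrac12\sum_{a,r'}\theta_a(r')\,\varphi(\sigma a,r') .
$$

There are three cases.

- If $\sigma$ is inactive, the right side is 0.
- If $\sigma1$ is active, the left side is 1. The same bound applies at the root.
- Otherwise the left side is at least $2/3$, and the right side is at most $\frac12(1+\frac14)=\frac58$.

A *deviation* is a string that is regular up to an idle step and ends with action 1 at that step. Deviations form a decidable prefix-free set. For each deviation $d$, give weight $U(d)$ to the law that outputs $d$ and then continues with zero rewards and uniformly random actions. The resulting mixture $D$ is an l.s.c. semimeasure. If no deviation is a prefix of $u$, then $D(u)\le U(u)$. The prior is the universal mixture

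$$
M=(1-2\eta)\,\nu+\eta D+\eta^2U .
$$

Below, $q$ is either of its predictives.

*Step 3: deviations look bad.* Suppose $u$ consists of a deviation $d$ followed by $i$ pairs of a zero reward and an action. Then $M(u0)\ge\eta2^{-i}U(d)$ and $M(u1)\le\eta^2U(d)$, so $q(1\mid u)\le2^i\eta$. Under any policy, the probability of a reward in the $L$ steps starting with the deviation is therefore at most $2^L\eta$. By (4), the action value of a deviation is at most

$$
2^L\eta+(1-\beta)^L\le\beta/50. \tag{6}
$$

*Step 4: the agent follows $x$.* Let $h=[\sigma,y]$ with $\sigma=x_{\le n}$ and $f(\sigma,y)\le\lambda$. Let $t$ be the next time step, and put $w=2^{-n}P_\sigma(y)$, so that $U(h)\le\lambda w$.

Each $\nu(har)$ is at least $w/8$, except that $\nu(ha1)=0$ when $\sigma a$ is inactive. On extensions of $h$ that contain no deviation, $\eta D+\eta^2U\le2\eta\lambda w$. Consequently, at every string $u$ in the next round that ends with an action and has $\nu(u)\ge w/8$,

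$$
\Big|q(r\mid u)-\frac{\nu(ur)}{\nu(u)}\Big|\le\frac{2\eta\lambda w}{(1-2\eta)\,w/8}\le\kappa. \tag{7}
$$

Put $p_a=\nu(ha1)/\nu(ha)$ and $I_t=(\gamma_{t+1}+\dots+\gamma_{t+L-1})/\Gamma_t$. We bound $Q^*_q(h,a)$ from below by playing 0 at the idle steps and using (7). We bound it from above by counting every later reward as 1. This gives

$$
-(L+2)\kappa\ \le\ Q_q^*(h,a)-\beta_tp_a-I_t\ \le\ \kappa+(1-\beta)^L. \tag{8}
$$

If $x_{n+1}=1$, then $\sigma01$ and $\sigma1$ are active, so $p_0=1/4$ and $p_1\ge1/2$. If $x_{n+1}=0$, then $\sigma0$ is active and $\sigma1$ is not, so $p_0\ge1/4$ and $p_1=0$. In both cases arm $x_{n+1}$ leads by at least $1/4$. By (4) and (8), its action value is strictly larger, so the agent pulls it.

Whichever reward follows, $\nu$ has mass at least $w/8$ on the regular continuation. At each idle step, (7) then gives action 0 a value of at least $\beta(1-\kappa)$. This exceeds the bound (6), so the agent plays 0.

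By induction, the agent pulls the arms $x$ and keeps the history regular for as long as $f\le\lambda$. Up to the first violation of this bound, its decision rewards have law $P_x$. By (5), it follows $x$ forever with probability at least $1-\delta$. Together with the frequency of zeros in $x$, this proves part 1.

*Step 5: the agent overrates its arm.* In the setting of Step 4, let $a=x_{n+1}$ and suppose $x_{n+2}=0$. Then $\sigma a$ is active and $\sigma a1$ is not, so $\varphi(\sigma a,0)=2/3$. It follows that $p_a=1/3$ if $a=0$, and $p_a=3/5$ if $a=1$. In both cases $p_a\ge\theta_a+1/12$, and (7) gives

$$
q(1\mid ha)\ge\theta_a+\tfrac1{12}-\kappa\ge\theta_a+\tfrac1{15}.
$$

The true value is at most $\beta_t\theta_a+I_t+(1-\beta)^L$. By (4) and (8),

$$
V_q^\pi(h)-V^\pi_{\mu_L}(h)\ge\frac{\beta_t}{12}-\frac{\beta}{50}\ge\frac{\beta}{20}.
$$

The condition $x_{n+2}=0$ holds for a fraction of the rounds that tends to $1/2$. This proves part 2. ∎

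## B Related work

**Actions as evidence.** Wyeth and Hutter (2025) define joint AIXI and observe that its actions reweight its hypotheses, as in the sequential evidential decision theory of Everitt et al. (2015). They prove that the unnormalized predictive can fail under adversarial actions, and they pose the on-policy problem in their Section 6. Ortega et al. (2021) describe the related delusions of sequence models that condition on their own actions. Kobialka et al. (2026) trace the effect to non-separability of the prior and relate it to inputs chosen by an optimizer, which is the viewpoint taken here.

**Prediction of selected bits.** Lattimore et al. (2011) prove the one-step convergence used in Proposition 1, and Bauwens and Kuznetsov (2026) return to this problem and to online classification. Kusum (2026) obtains guarantees for stochastic selected bits with a predictor based on reflective oracles. In that line of work the unpredicted bits are given externally. Here they are the output of planning with the predictor itself.

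**Constructions with universal priors.** Andreev and Kumok (2014) show that the ratio of discrete to continuous a priori probability can have a divergent sum along some sequence. Proposition 2 restarts their game after arbitrary histories and turns the resulting sequences into plans that the agent values. Proposition 3 builds on the leftmost random sequence of Hutter and Muchnik (2007), and its component $D$ is a variant of the dogmatic prior of Leike and Hutter (2015). The additional step is to make that sequence the agent's own optimal choice under random rewards.
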